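\documentclass[12pt]{amsproc}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb}

\newcommand{\mN}{\mathcal{N}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Sep}{Sep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title[Budget-Balanced Unicast Service]{Which Networks Admit Efficient, Budget-Balanced Unicast Service under Private Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the networks on which rates can be allocated efficiently, with taxes that sum to zero, among $N\ge2$ quasi-linear agents whose strictly concave valuations are private. Call a face of the capacity polytope connected if its direction space does not split between two groups of agents. If no face is connected, a dominant strategy mechanism achieves both goals (participation constraints are not imposed). This can happen even when the network is connected and has no redundant link. If some face is connected, there are finite priors, arbitrarily close to independent, under which no Bayes--Nash equilibrium of any mechanism achieves both goals, even if the designer knows the prior. Deciding whether a connected face exists is NP-complete. Over all networks and finite priors, the worst-case fraction of expected welfare that the best budget-balanced Bayesian mechanism loses is $\Theta(1/N)$. The dichotomy extends to arbitrary polytopes of vector allocations when all continuous strictly concave valuations are allowed.
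\end{abstract}

\maketitle

\section{Centralised Problem}\label{secCP}

The agents $\mN=\{1,\dots,N\}$, $N\ge2$, send data along fixed routes through a finite set $\mL$ of links. Agent $i$ receives a rate $x_i$, pays a tax $t_i$, and has utility $v_i(x_i)-t_i$. As in the unicast model of Sinha and Anastasopoulos \cite{SA}, the rates must lie in the capacity region
\[
X=\{x\in\R_+^N:\ \alpha^l\cdot x\le c^l\ \text{ for all } l\in\mL\},
\]
where $\alpha^l_i>0$ if agent $i$ uses link $l$ and $\alpha^l_i=0$ otherwise. The designer knows $X$ and wants to solve
\begin{equation}\label{CP}
W(v)=\max_{x\in X}\sum_{i\in\mN}v_i(x_i).\tag{CP}
\end{equation}

\subsection{Assumptions}
\begin{enumerate}
\item[(A1)] Each $v_i$ may be any element of $\mV$, the set of strictly increasing, strictly concave, twice continuously differentiable functions on $\R_+$ that vanish at $0$.
\item[(A2)] All capacities are positive, every link has a user, and every agent uses a link.
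\end{enumerate}
Thus $X$ is a polytope inside some box $[0,M]^N$, and \eqref{CP} has a unique maximiser $x^\star(v)$. For a valuation, $\|\cdot\|$ is the supremum norm on $[0,M]$. We write $[S]$ for the indicator function of a set $S$. All faces are nonempty, and $X$ counts as a face of itself.

\subsection{Connected faces}
For $A\subseteq\mN$, let $\pi_A$ be the projection that sets the coordinates outside $A$ to zero. For a face $F$ of $X$ put
\[
V(F)=\operatorname{span}\{x-x':x,x'\in F\},\qquad
\Sep(F)=\{A\subseteq\mN:\ \pi_AV(F)\subseteq V(F)\}.
\]
The members of $\Sep(F)$ are the \emph{separators} of $F$. They are closed under complement and intersection, so the minimal nonempty ones partition $\mN$. We call these the \emph{blocks} of $F$. The face is \emph{connected} if its only block is $\mN$.

A set of links \emph{joins all agents} if, for every division of $\mN$ into two nonempty groups, one of these links has users in both groups.

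\begin{lemma}[Saturation Test]\label{lemsat}
A point in the relative interior of a connected face has positive coordinates, and the links it saturates join all agents. Conversely, suppose that $x\in X$ has positive coordinates, and that the links it saturates join all agents and have linearly independent vectors $\alpha^l$. Then $X$ has a connected face.
\end{lemma}

\begin{proof}
Let $x$ be in the relative interior of a connected face $F$. If $x_i=0$, then the $i$th coordinate vanishes on $F$ and $\{i\}$ is a separator. So $x$ is positive, and $V(F)$ is the common kernel of the saturated $\alpha^l$. If no saturated link has users both inside and outside $A$, then $A$ is a separator. This proves the first claim.

For the converse, take a minimal set $\Lambda$ of saturated links that joins all agents. By independence we can move $x$ slightly so that it saturates exactly $\Lambda$. This gives a face $F$ with $V(F)^\perp=\operatorname{span}\{\alpha^k:k\in\Lambda\}$. Suppose $A\ne\emptyset,\mN$ is a separator, and let $l\in\Lambda$ have users inside and outside $A$. Since $\pi_A$ is symmetric, it preserves $V(F)^\perp$, so $\pi_A\alpha^l=\sum_{k\in\Lambda}\lambda_k\alpha^k$.

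List $\Lambda$, starting with $l$, so that each later link shares a user with an earlier one. By minimality, each link has a user who is on no earlier link. If some $k\ne l$ has $\lambda_k\neq0$, the identity fails at the new user of the last such $k$. So $\pi_A\alpha^l$ is a multiple of $\alpha^l$, contrary to the choice of $l$.
\end{proof}

A linear dependence among saturated links forces the same dependence among their capacities. Hence, for capacity vectors outside finitely many hyperplanes, a connected face exists exactly when some positive feasible rate vector saturates links that join all agents.

A single shared link always gives a connected face. In general the capacities matter as well as the routes. Consider six agents on a line,
\begin{equation}\label{line}
x_l+x_{l+1}\le c^l,\qquad l=1,\dots,5.
\end{equation}
For $c=(1,1,1,1,1)$, the point $(\frac12,\dots,\frac12)$ shows that there is a connected face. For $c=(1,5,5,5,1)$, no link is redundant. However, saturating link $2$ needs $x_3\ge4$, saturating link $4$ needs $x_4\ge4$, and link $3$ forbids doing both. So no face is connected.

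\section{Two Formulations with Private Information}\label{secform}

A direct mechanism assigns to each reported profile $v$ a possibly random allocation $x(v)\in X$ and expected taxes $t(v)\in\R^N$. It is \emph{efficient} if $x(v)=x^\star(v)$ with probability one. It has \emph{strong budget balance} (SBB) if $\sum_it_i(v)=0$ at every profile, and \emph{weak budget balance} (WBB) if $\sum_it_i(v)\ge0$ at every profile. SBB is the natural requirement when the agents own the network.

Sinha and Anastasopoulos \cite{SA} design a mechanism for efficiency and SBB at Nash equilibrium. They point out that this solution concept presumes that agents know one another's valuations, and they suggest a Bayesian formulation instead. We ask when efficiency and SBB remain compatible once the valuations are really private.

\subsection{First formulation: dominant strategies}
A mechanism on $\mV^N$ is \emph{dominant strategy incentive compatible} (DSIC) if reporting $v_i$ maximises agent $i$'s utility whatever the others report. Neither the designer nor the agents need a prior.

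\subsection{Second formulation: a known prior}
A \emph{prior} is a probability distribution $P$ with full support on a product $T=T_1\times\dots\times T_N$ of finite subsets of $\mV$. It is common knowledge, and the mechanism may depend on it. A mechanism on $T$ is \emph{Bayesian incentive compatible} (BIC) if, for all $i$ and $w,w'\in T_i$,
\[
\E\big[w(x_i(w,v_{-i}))-t_i(w,v_{-i})\mid v_i=w\big]\ \ge\
\E\big[w(x_i(w',v_{-i}))-t_i(w',v_{-i})\mid v_i=w\big].
\]
By the revelation principle, every Bayes--Nash equilibrium of every mechanism induces a BIC direct mechanism. Negative results in this formulation therefore cover arbitrary message spaces, several rounds and mixed strategies. They apply even if feasibility and SBB are demanded at just one equilibrium.

\medskip
The second formulation gives the designer much more freedom. Our main result is that the two succeed on the same networks, and it identifies those networks.

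\begin{theorem}[Dichotomy]\label{thmain}
Under \textup{(A1)--(A2)}, the following are equivalent.
\begin{enumerate}
\item[(a)] No face of $X$ is connected.
\item[(b)] There is a deterministic, efficient DSIC mechanism with SBB.
\item[(c)] For every prior there is an efficient BIC mechanism with SBB.
\end{enumerate}
\end{theorem}

Section~\ref{secmech} builds the mechanism in (b). Section~\ref{secimp} shows that a connected face rules out (c). Section~\ref{seccost} finds the order of the welfare that must be given up in the worst case.

\section{A Mechanism for Networks without a Connected Face}\label{secmech}

\subsection{Information assumptions}
The designer knows only $X$ and $\mV$. Each agent knows its own valuation and may hold any belief about the others.

\subsection{Mechanism}
For a face $G$ of $X$, a \emph{$G$-product} is a nonempty polytope $K=\prod_BK_B$, where $B$ runs over the blocks of $G$ and $K_B\subseteq[0,M]^B$. Lemma~\ref{lemsweep} below constructs, from $X$ alone, a finite identity
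\begin{equation}\label{ident}
[X]=\sum_kn_k\,[K_k],
\end{equation}
in which the $n_k$ are integers, possibly negative, and each $K_k$ is a $G_k$-product for some face $G_k$. Let $\mathcal B$ be the family of all blocks of all faces of $X$. For $B\in\mathcal B$ define
\[
W_B(v_B)=\sum_{k:\ B\text{ is a block of }G_k}n_k\max_{x_B\in K_{k,B}}\ \sum_{j\in B}v_j(x_j).
\]
If no face is connected, each $B\in\mathcal B$ omits some agent. Fix such an agent $i(B)\notin B$. On receiving the reports $v$, the designer allocates $x^\star(v)$ and charges
\begin{equation}\label{tax}
t_i(v)=(N-1)\sum_{B:\ i(B)=i}W_B(v_B)\ -\ \sum_{j\ne i}v_j(x_j^\star(v)).
\end{equation}

\subsection{Results}

\begin{theorem}[Decomposition]\label{thdec}
On every network, $W(v)=\sum_{B\in\mathcal B}W_B(v_B)$ for all $v\in\mV^N$. If no face is connected, the mechanism \eqref{tax} is efficient and DSIC, and it is feasible and has SBB at every profile of reports.
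\end{theorem}

Different faces split the agents in different ways, and these splittings have to be combined into one formula. We first show that the splittings of nested faces are compatible. We then build \eqref{ident} face by face, and finally pass from indicator functions to maxima.

\begin{lemma}[Common Separators]\label{lemmerge}
For faces $E\subseteq F$ there is a face $G$ with $E\subseteq G\subseteq F$ and $\Sep(G)\subseteq\Sep(E)\cap\Sep(F)$.
\end{lemma}

\begin{proof}
Choose $G$ minimal among the faces with $E\subseteq G\subseteq F$ and $\Sep(G)\subseteq\Sep(F)$, and write $V=V(G)$. Suppose that some $A\in\Sep(G)$ is not a separator of $E$. Then $E\ne G$, and $V(E)$ is the intersection of the spaces $V(G')$ over the facets $G'$ of $G$ that contain $E$. So $A\notin\Sep(G')$ for one such facet.

Write $V(G')=V\cap\ker a$ for a linear functional $a$. If $a$ vanished on $\pi_AV$ or on $\pi_{A^c}V$, then $A$ would be a separator of $G'$. Hence $a$ is nonzero on both spaces.

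Let $B\in\Sep(G')$ and $y\in\pi_AV$. Pick $y'\in\pi_{A^c}V$ with $a(y+y')=0$. Then $y+y'\in V(G')$, so $\pi_B(y+y')\in V$. Applying $\pi_A$ gives $\pi_By\in V$. The same argument applies to $y\in\pi_{A^c}V$. Therefore $\Sep(G')\subseteq\Sep(G)\subseteq\Sep(F)$, which contradicts the minimality of $G$.
\end{proof}

\begin{lemma}[Signed Products]\label{lemsweep}
For faces $E\subseteq F$, the function $[E]$ is an integer combination of indicators of $G$-products, where $G$ ranges over faces with $\Sep(G)\subseteq\Sep(F)$. In particular, \eqref{ident} holds.
\end{lemma}

\begin{proof}
We use induction on $\dim E$, for all $F$ at once. A point is an $F$-product. Let $\dim E\ge1$, and let $G_0$ be the face given by Lemma~\ref{lemmerge}. Every block of $G_0$ is a separator of $E$. So $V(E)$ contains a vector $u\ne0$ supported in a single block of $G_0$.

Let $\mathcal A$ be the set of integer combinations of indicators of $G$-products with $\Sep(G)\subseteq\Sep(G_0)$. It suffices to show that $[E]\in\mathcal A$. The induction hypothesis, applied to the pairs $E'\subseteq G_0$, gives $[E']\in\mathcal A$ for each proper face $E'$ of $E$. Each of the two sets
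\[
E^\pm=\{x\in E:\ x\pm su\notin E\text{ for all }s>0\}
\]
is a union of facets of $E$. By inclusion--exclusion, $[E^+]$ and $[E^-]$ belong to $\mathcal A$.

For $f\in\mathcal A$ and $x\in[0,M]^N$ define
\[
(Sf)(x)=\sum_{s\ge0}\Big(f(x+su)-\lim_{s'\downarrow s}f(x+s'u)\Big),
\]
and set $Sf=0$ outside the box. The sum has finitely many nonzero terms, and $S$ is linear. If $K$ is a polytope, or one of the sets $E^\pm$, then the ray $x+\R_+u$ meets $K$ in a compact interval or not at all. Hence
\[
S[K]=\big[(K-\R_+u)\cap[0,M]^N\big].
\]
When $\Sep(G)\subseteq\Sep(G_0)$, the blocks of $G$ are unions of blocks of $G_0$, so $u$ is supported in one block of $G$. Then $S$ changes just one factor of a $G$-product. It follows that $S\mathcal A\subseteq\mathcal A$.

Finally,
\[
[E]=S[E^+]-S[E^-]+[E^-].
\]
To check this, take a line $s\mapsto x+su$. If it misses $E$, all terms vanish on it. If it meets $E$ for $s_0\le s\le s_1$, then inside the box the three terms on the right are the indicators of $s\le s_1$, of $s\le s_0$ and of $s=s_0$. So $[E]\in\mathcal A$. The case $E=F=X$ is \eqref{ident}.
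\end{proof}

The next step uses Hadwiger's theorem on the Euler characteristic \cite[Section~I.7]{Bar}: if $C_1,\dots,C_m$ are compact convex sets in a Euclidean space and $\sum_ka_k[C_k]=0$, then $\sum_{k:\,C_k\ne\emptyset}a_k=0$.

\begin{lemma}[Linearity of the Maximum]\label{lemmax}
If $\varphi$ is continuous and concave on $[0,M]^N$, then \eqref{ident} implies $\max_X\varphi=\sum_kn_k\max_{K_k}\varphi$.
\end{lemma}

\begin{proof}
Hadwiger's theorem gives $\sum_kn_k=1$, so we may add a constant and assume $\varphi\ge0$. Multiply \eqref{ident} by the indicator of the compact convex set $\{\varphi\ge s\}$ and apply the theorem again. We find that the sum of the $n_k$ with $\max_{K_k}\varphi\ge s$ equals $1$ if $\max_X\varphi\ge s$, and $0$ otherwise. Integrate over $s\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thdec}]
Apply Lemma~\ref{lemmax} to $\varphi(x)=\sum_iv_i(x_i)$. Its maximum over a product is the sum of the maxima over the factors, so $W=\sum_BW_B$. The first term of \eqref{tax} does not depend on agent $i$'s report. Up to that term, agent $i$'s utility is its true valuation plus the reported valuations of the others, and a truthful report maximises this sum \cite{Gro}. The allocation always lies in $X$, and $\sum_it_i=(N-1)W-(N-1)W=0$.
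\end{proof}

For the line \eqref{line} with $c=(1,5,5,5,1)$ there is a short formula. Let $X_2$, $X_4$ and $X_{24}$ be the regions obtained by deleting link $2$, link $4$, and both. No point of $X_{24}$ violates both links, so $[X]=[X_2]+[X_4]-[X_{24}]$. Write $U_A$ for the optimal welfare when only the agents in $A$ are served. The argument of Lemma~\ref{lemmax} gives
\[
W=U_{\{1,2,3,4\}}+U_{\{3,4,5,6\}}-U_{\{3,4\}}.
\]
In \eqref{tax} we may assign the first term to agent $6$ and the other two to agent $1$.

\section{Impossibility on Networks with a Connected Face}\label{secimp}

\subsection{Information assumptions}
The priors in this section and the next have the following form. Each $T_i$ is the disjoint union of two classes $T_i^+$ and $T_i^-$, which carry full-support distributions $\kappa_i^+$ and $\kappa_i^-$. Let $b_i\in\{\pm1\}$ be the class of $v_i$, and let $\chi=\prod_ib_i$. Put $\mu_i=\frac12(\kappa_i^++\kappa_i^-)$ and $\mu=\prod_i\mu_i$. For $0<\varepsilon<1$, the \emph{parity prior} $P$ and its mirror image $Q$ are
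\[
P=(1+\varepsilon\chi)\mu,\qquad Q=(1-\varepsilon\chi)\mu.
\]
Under $P$, any $N-1$ of the valuations are independent. All valuations in $T_i^\beta$ come with the same belief about the others,
\[
\rho_i^\beta=\Big(1+\varepsilon\beta\prod_{j\ne i}b_j\Big)\prod_{j\ne i}\mu_j.
\]
Fix an agent $i$. For a function $f$ on $T$, let $f^\beta(w)$ be the expectation of $f(w,v_{-i})$ under $\rho_i^\beta$, and let $f^\beta(\kappa)$ be its average over $w\sim\kappa$. Under $Q$ the two beliefs are exchanged, so
\begin{equation}\label{mirror}
\E_Pf-\E_Qf=\frac12\sum_{\beta=\pm1}\big(f^\beta(\kappa_i^\beta)-f^\beta(\kappa_i^{-\beta})\big).
\end{equation}
In words, any one agent can turn the distribution of reports from $P$ into $Q$, and the designer cannot tell which agent did so.

\subsection{Results}

\begin{theorem}[Bayesian Impossibility]\label{thimp}
Suppose $X$ has a connected face, and let $0<\varepsilon<1$. There is a parity prior with parameter $\varepsilon$, with each $T_i$ of diameter less than $\varepsilon$, and there is $\delta>0$, such that every BIC mechanism with SBB has expected welfare at most $\E_PW-\delta$.
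\end{theorem}

For two profiles $v^+,v^-$, the \emph{mixed difference} of $W$ is
\[
\Delta W(v^+,v^-)=\sum_{b\in\{\pm1\}^N}\Big(\prod_ib_i\Big)\,W(v_1^{b_1},\dots,v_N^{b_N}).
\]
We first obtain a nonzero mixed difference from the face. We then build a prior under which it obstructs Bayesian incentives.

\begin{lemma}[Full Interaction]\label{leminter}
If $X$ has a connected face, then $\Delta W(v^+,v^-)\ne0$ for some $v^+,v^-\in\mV^N$.
\end{lemma}

\begin{proof}
Suppose all mixed differences vanish on $\mV^N$. Then they also vanish for continuous, concave, nondecreasing valuations on $[0,M]$. Indeed, additive constants do not affect them, and $W$ is continuous in the supremum norm. Such a valuation, normalised at $0$, is a uniform limit of positive combinations of functions $\min(x,a)$. Each of these is a uniform limit of the functions $-k^{-1}\log(e^{-kx}+e^{-ka})$, which lie in $\mV$ after normalisation.

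\emph{Step 1: restriction to the face.} Let $x^\circ$ be in the relative interior of the connected face $F$. Let $q$ be the sum of the $\alpha^l$ over the links saturated at $x^\circ$. By Lemma~\ref{lemsat}, $q$ has positive coordinates and $F$ is the set of maximisers of $q\cdot x$ on $X$. If $u_1,\dots,u_N$ are concave and Lipschitz, the functions $kq_ix_i+u_i(x_i)$ are nondecreasing for large $k$. By compactness, as $k\to\infty$,
\[
\max_{x\in X}\Big(kq\cdot x+\sum_iu_i(x_i)\Big)-kq\cdot x^\circ\ \longrightarrow\ W^F(u):=\max_{x\in F}\sum_iu_i(x_i).
\]
So all mixed differences of $W^F$ vanish on such profiles.

\emph{Step 2: choice of curvatures.} Connectedness implies $V(F)\ne\{0\}$. Let the columns of $Y$ be a basis of $V(F)$. For $D=\operatorname{diag}(d_1,\dots,d_N)$ with positive entries, put
\[
H=Y(Y^\top DY)^{-1}Y^\top.
\]
This matrix is symmetric and positive semidefinite, and its range is $V(F)$. Its entries are rational functions of $d$, with $\partial H_{1j}/\partial d_k=-H_{1k}H_{kj}$.

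Let $A$ consist of $1$ and all $k$ with $H_{1k}\not\equiv0$. The derivative formula shows that $H_{kj}\equiv0$ for $k\in A$ and $j\notin A$. So $H$ commutes with $\pi_A$, and $A$ is a separator. Hence $A=\mN$. We can therefore fix $d$ so that $h_j:=H_{1j}\ne0$ for all $j\ne1$. Positive semidefiniteness then gives $h_1:=H_{11}>0$.

\emph{Step 3: a nonzero difference.} Write $y=x-x^\circ$ and take $u_i=\theta_iy_i-\frac12d_iy_i^2$. On $V(F)$, the sum of these functions is maximised at $y=H\theta$, with value $\frac12\theta^\top H\theta$. Now subtract $\frac12(y_1)_+^2$ from $u_1$. By the first-order condition, the maximiser becomes $H(\theta-se_1)$ with $s=(h\cdot\theta)_+/(1+h_1)$, and the value becomes
\[
\frac12\theta^\top H\theta-\frac{(h\cdot\theta)_+^2}{2(1+h_1)}.
\]
For small $\theta$ both maximisers lie in $F-x^\circ$, so both values are values of $W^F$. Thus all mixed differences of $(h\cdot\theta)_+^2$ vanish near $0$.

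Choose $\theta_i^+=\sigma/h_i$ and $\theta_i^-=-N\sigma/h_i$ with $\sigma>0$ small. Among the $2^N$ corners, $h\cdot\theta$ is positive only at $\theta^+$. The mixed difference is $(N\sigma)^2\ne0$, a contradiction.
\end{proof}

\begin{lemma}[A Prior without Balance]\label{lemprior}
Let $\Delta W(v^+,v^-)>0$ and $\|v_i^+-v_i^-\|<\varepsilon/2$ for all $i$. Then some parity prior with parameter $\varepsilon$, with each $T_i$ of diameter less than $\varepsilon$, admits no efficient BIC mechanism with SBB.
\end{lemma}

\begin{proof}
Let $C$ bound all the norms $\|v_i^\pm\|$ and $\|v_i^+-v_i^-\|$. For a large integer $n$ put
\[
T_i^+=\Big\{v_i^-+\tfrac kn(v_i^+-v_i^-):\ k=0,\dots,n\Big\},\qquad T_i^-=(1+\eta)T_i^+.
\]
Here $0<\eta<1/n$ is chosen so that these two chains are disjoint for every $i$. Call $w\in T_i^+$ and $(1+\eta)w$ \emph{twins}. Let $\kappa_i^+$ put mass $1-\eta$ on $v_i^+$, and let $\kappa_i^-$ put mass $1-\eta$ on $(1+\eta)v_i^-$. Each spreads its remaining mass evenly over the rest of its chain. For large $n$, each $T_i$ has diameter less than $\varepsilon$.

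Suppose that the taxes $t$ make $x^\star$ BIC and satisfy SBB. Define
\[
g_i(v)=-t_i(v)-\sum_{j\ne i}v_j(x_j^\star(v)),\qquad\text{so that}\qquad\sum_ig_i=-(N-1)W.
\]
Fix $i$ and suppress $v_{-i}$ from the notation. The welfare lost when $w$ is reported as $w'$ is
\[
r(w,w')=W(w)-W(w')-(w-w')(x_i^\star(w'))\ \ge0.
\]
The agent's utility from that report is $W(w)-r(w,w')+g_i(w')$. So BIC says that
\begin{equation}\label{step}
g_i^\beta(w')-g_i^\beta(w)\le\E_{\rho_i^\beta}\,r(w,w')\qquad(w\in T_i^\beta,\ w'\in T_i).
\end{equation}
We also have
\[
r(w,w')+r(w',w)=(w-w')(x_i^\star(w))-(w-w')(x_i^\star(w')).
\]
For twins, this is at most $2C/n$. Consecutive members of a chain differ by one fixed function of norm at most $2C/n$. So the sum of this expression over all consecutive pairs telescopes, and is at most $4C/n$.

Given $w\in T_i^\beta$ and $w'\in T_i^{-\beta}$, walk along $T_i^\beta$ from $w$ to the twin of $w'$, and then step to $w'$. Every step starts in $T_i^\beta$, so \eqref{step} applies with the same belief throughout. Adding the inequalities gives $g_i^\beta(w')-g_i^\beta(w)\le6C/n$. By \eqref{mirror}, $\E_Qg_i-\E_Pg_i\le6C/n$. Summing over $i$,
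\[
(N-1)(\E_PW-\E_QW)\le6NC/n.
\]
But as $n\to\infty$,
\[
\E_PW-\E_QW=2\varepsilon\,\E_\mu[\chi W]\ \longrightarrow\ 2^{1-N}\varepsilon\,\Delta W(v^+,v^-)>0.
\]
So no such taxes exist for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thimp}]
Take $v^\pm$ from Lemma~\ref{leminter}. Cut each segment from $v_i^-$ to $v_i^+$ into pieces shorter than $\varepsilon/2$. The mixed difference is the sum of the mixed differences of the resulting small boxes, so one of these is nonzero. Exchanging agent $1$'s two endpoints if necessary makes it positive. Take the prior that Lemma~\ref{lemprior} gives for this box.

The maps from $T$ to lotteries on $X$ form a compact set in the weak topology. For each map, BIC and SBB form a finite linear system in the taxes. Its matrix is fixed, and its right-hand side depends continuously on the map. By Farkas' lemma, the right-hand sides for which the system is solvable form a closed set. Hence some BIC mechanism with SBB has the largest expected welfare. It is not efficient. Since $P$ has full support and $x^\star$ is unique, its expected welfare is strictly below $\E_PW$.
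\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmain}]
Theorem~\ref{thdec} shows that (a) implies (b). A DSIC mechanism is BIC under every prior, so (b) implies (c). Theorem~\ref{thimp} shows that (c) implies (a).
\end{proof}

\section{The Cost of Strong Budget Balance}\label{seccost}

The loss $\delta$ in Theorem~\ref{thimp} may be tiny. One might hope that a designer who knows the prior can always keep the loss exponentially small in $N$. We show that, in the worst case, knowing the prior gains at most a constant factor over excluding a random agent.

\subsection{Network and information assumptions}
Write $\one=(1,\dots,1)$, and let $\bar z$ be the mean of the coordinates of a vector $z$. Define
\begin{align*}
Z&=\operatorname{conv}\Big\{z\in\{\pm1\}^N:\ \prod_iz_i=1\Big\},\\
X&=\{x\in\R_+^N:\ x\le(2-\bar z)\one+z\text{ for some }z\in Z\}.
\end{align*}
This polytope is downward closed in $\R_+^N$. It contains $[0,2]^N$, since $0\in Z$, and it lies in $[0,4]^N$. So it is the capacity region of a network satisfying (A2).

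Agent $i$ has valuation
\[
v_i(x)=\theta_ix+N^{-2}(1-e^{-x}),\qquad\theta_i=2+s_i.
\]
We use the parity prior with $\varepsilon=\frac12$ and the following classes. Put $p=1/(30N)$. Under $\kappa_i^\beta$, the agent is \emph{usual}, with $s_i=\beta$, with probability $1-p$. Otherwise it is \emph{rare}, with $s_i=-\beta/2$. Let $R$ be the set of rare agents. It is independent of the class vector $b$. Note that $Q\le3P$ and $P\le\frac32\mu$. Also $W\le6N+1/N$, since $\sum_ix_i\le2N$ on $X$.

\subsection{Results}

\begin{theorem}[Tight Order of the Loss]\label{thcost}
\leavevmode
\begin{enumerate}
\item[(i)] On every network, some randomised DSIC mechanism with SBB has expected welfare at least $(1-1/N)W(v)$ at every profile $v$.
\item[(ii)] For all sufficiently large $N$, on the network and prior above, every BIC mechanism with WBB satisfies
\[
\E_P\sum_iv_i(x_i)\le\Big(1-\frac1{25000N}\Big)\E_PW
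\qquad\text{or}\qquad
\E_P\sum_it_i\ge\frac{\E_PW}{200}.
\]
In particular, the first inequality holds under SBB.
\end{enumerate}
\end{theorem}

Part (i) is the known random sink mechanism \cite{GL,Fal,NS}. For part (ii), we derive one inequality from the incentive constraints and show that nearly efficient allocations satisfy it only if the taxes leave a large surplus.

From here on, $x=x(v)\in X$ is the mean of the mechanism's lottery. We put $y=x-2\cdot\one$ and
\[
\ell=\max_{x'\in X}\theta\cdot x'-\theta\cdot x.
\]
The welfare loss at $v$ is at least $\ell-1/N$.

\begin{lemma}[Incentives]\label{leminc}
Every BIC mechanism satisfies
\[
\E_P\sum_it_i-\E_Q\sum_it_i\ \le\ \frac N2+\frac{21}2\,\E_P\|y-b\|_1-45N\,\E_P\sum_{i\in R}b_iy_i+\frac2N.
\]
\end{lemma}

\begin{proof}
Fix $i$ and $\beta$, and let $w$ and $w'$ be the usual and the rare valuation in $T_i^\beta$. The usual type does not gain by reporting $w'$. The rare type does not gain by drawing its report from $\kappa_i^{-\beta}$. The nonlinear part of a valuation lies in $[0,N^{-2}]$, so
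\begin{align*}
t_i^\beta(w)-t_i^\beta(w')&\le(2+\beta)\big(x_i^\beta(w)-x_i^\beta(w')\big)+N^{-2},\\
t_i^\beta(w')-t_i^\beta(\kappa_i^{-\beta})&\le(2-\beta/2)\big(x_i^\beta(w')-x_i^\beta(\kappa_i^{-\beta})\big)+N^{-2}.
\end{align*}
We may replace $x_i$ by $y_i$ here. Adding $1-p$ times the first line to the second gives
\[
t_i^\beta(\kappa_i^\beta)-t_i^\beta(\kappa_i^{-\beta})
\le(2+\beta)y_i^\beta(\kappa_i^\beta)-(2-\beta/2)y_i^\beta(\kappa_i^{-\beta})-\tfrac32\beta\,y_i^\beta(w')+2N^{-2}.
\]
Average over $\beta$ and use \eqref{mirror}:
\[
\E_Pt_i-\E_Qt_i\le\E_P[(2+b_i)y_i]-\E_Q[(2+b_i/2)y_i]-\tfrac32\E_P[b_iy_i\mid i\in R]+2N^{-2}.
\]
If $y_i$ were equal to $b_i$, the first two terms on the right would total $\frac12$. The error in this substitution is at most
\[
3\E_P|y_i-b_i|+\tfrac52\E_Q|y_i-b_i|\le\tfrac{21}2\E_P|y_i-b_i|.
\]
Now sum over $i$, noting that $3/(2p)=45N$.
\end{proof}

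\begin{lemma}[Stability]\label{lemstab}
At a profile with $|\bar s|\le\frac18$, every $x\in X$ satisfies
\begin{equation}\label{stab1}
\|y-b\|_1\le5\ell+6+8|R|+N|\bar b|.
\end{equation}
If also $R=\{i\}$, then
\begin{equation}\label{stab2}
b_iy_i\ge\chi-5\ell-|\bar b|-7/N.
\end{equation}
\end{lemma}

\begin{proof}
Write $y=z-\bar z\one-\omega$ with $z\in Z$ and $\omega\ge0$. Put $\sigma=s-\bar s\one$ and $\gamma=\max_{z'\in Z}\sigma\cdot z'-\sigma\cdot z$. Since $\theta\cdot(z-\bar z\one)=\sigma\cdot z$ and every $\theta_j\ge1$,
\[
\ell=\gamma+\theta\cdot\omega\ge\gamma+\|\omega\|_1.
\]
Let $m_j=1-b_jz_j=|z_j-b_j|\in[0,2]$ and $m=\sum_jm_j$. We have $\sigma_jb_j\ge\frac78$ for usual agents and $\sigma_jb_j\ge-\frac58$ for rare ones. Hence
\begin{equation}\label{gap}
\sigma\cdot b-\sigma\cdot z=\sum_j\sigma_jb_jm_j\ge\frac78\sum_{j\notin R}m_j-\frac58\sum_{j\in R}m_j.
\end{equation}
Some vertex of $Z$ differs from $b$ in at most one coordinate, and $|\sigma_j|\le\frac98$ for all $j$. So the left side of \eqref{gap} is at most $\gamma+\frac94$, and
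\[
m\le\tfrac87\big(\gamma+\tfrac94+\tfrac54|R|\big)+2|R|\le2\ell+3+4|R|.
\]
Also $|\bar z|\le|\bar b|+m/N$. Inserting these bounds into $\|y-b\|_1\le m+N|\bar z|+\|\omega\|_1$ proves \eqref{stab1}.

Now let $R=\{i\}$. We claim that $b_iz_i\ge\chi-4\gamma$. For $\chi=-1$ this is immediate. For $\chi=1$, the vector $b$ is a vertex of $Z$, and every vertex differs from it in an even number of coordinates. So the linear inequality $m_i\le\sum_{j\ne i}m_j$ holds at all vertices, and hence on $Z$. Then \eqref{gap} gives $\gamma\ge\sigma\cdot b-\sigma\cdot z\ge m_i/4$, which is the claim. Consequently
\[
b_iy_i\ge\chi-4\gamma-\omega_i-|\bar z|\ge\chi-4\ell-|\bar b|-(2\ell+7)/N,
\]
and \eqref{stab2} follows because $N\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thcost}]
(i) Choose an agent $k$ uniformly at random and give it rate $0$. Run the Vickrey--Clarke--Groves mechanism among the others, and pay its revenue to $k$. This is DSIC and has SBB for each $k$. Since $X$ is downward closed, the welfare is at least $W(v)-v_k(x_k^\star(v))$. Average over $k$.

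(ii) Put $L=\E_P\ell$. All error terms below are uniform over mechanisms. Under $\mu$ the agents are independent, and each $s_i$ and $b_i$ has mean $0$ and variance at most $1$. Since $P\le\frac32\mu$,
\[
P\big(|\bar s|>\tfrac18\big)=O(1/N),\qquad\E_P|\bar b|=O(N^{-1/2}).
\]
We always have $|y_i|\le2$, and $\E_P|R|=\frac1{30}$. So \eqref{stab1} gives
\[
\E_P\|y-b\|_1\le5L+O(\sqrt N).
\]
Next, $P(|R|=1)\ge\frac1{30}\cdot\frac{29}{30}$, so profiles with $|R|\ge2$ contribute at most $\frac1{900}$ to $\E_P|R|$. The parity $\chi$ has mean $\frac12$ and is independent of $R$. So \eqref{stab2} gives
\[
\E_P\sum_{i\in R}b_iy_i\ge\frac12\cdot\frac{29}{900}-\frac2{900}-5L-o(1)=\frac1{72}-5L-o(1).
\]
Under WBB, $\E_Q\sum_it_i\le3\E_P\sum_it_i$. Substituting these three estimates into Lemma~\ref{leminc} yields
\[
(225N+53)L+2\,\E_P\sum_it_i\ \ge\ \frac N8-o(N).
\]
If the first alternative in (ii) fails, then $L\le6/25000+o(1)$, which is below $1/4000$ for large $N$. The last display then gives $\E_P\sum_it_i\ge N/30\ge\E_PW/200$ for large $N$.
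\end{proof}

\section{Discussion and Generalizations}\label{secgen}

\subsection*{Relevant Literature}
The model, and the question of replacing Nash equilibrium by a Bayesian solution concept, come from \cite{SA}. The scalar-bid mechanisms of \cite{YH,JT} also have efficient Nash equilibria, but they do not impose SBB.

For dominant strategies, the conflict between efficiency and SBB goes back to Green and Laffont \cite{GL}. Balanced Groves taxes exist exactly when $W$ is a sum of terms that each omit an agent, a criterion due to Holmstr\"om \cite{Hol77}. The test by mixed differences is Walker's \cite{Wal}. Known positive results, such as those for queueing \cite{Sui}, rely on special valuation domains.

The closest work to Theorem~\ref{thmain} is that of Hurwicz and Walker \cite{HW}, who prove a generic dominant strategy impossibility for indecomposable economies. Connectedness is the analogue of their condition for the affine hull of a single face, and Lemma~\ref{leminter} should be read as a version of their result. With inequality constraints, different faces decompose differently. Theorem~\ref{thdec} supplies the converse: if each face decomposes in some way, then one balanced mechanism serves all valuations, although the network itself need not decompose. Its proof uses the classical algebra of convex sets \cite{Bar}. Blocks are matroid components, and Lemma~\ref{lemmerge} is related to the fact that a $2$-sum of connected matroids is connected \cite{Ox}.

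In the Bayesian formulation, efficiency and SBB are compatible under every independent prior \cite{AGV}. For $N\ge3$ they are also compatible under generic priors on a fixed finite type space \cite{ACG90,Aoy}, so our priors are necessarily special. Counterexamples for particular collective decision problems appear in \cite{ACG90,ACG04}. Theorem~\ref{thimp} gives one for every number of agents and every network on which dominant strategies fail. This does not follow from the general theory of robust mechanism design. Bergemann and Morris \cite{BM} show that, with budget balance, implementation on all type spaces can be strictly easier than ex post implementation.

The chains in Lemma~\ref{lemprior} are a finite form of the argument that efficient incentive compatible taxes are Groves taxes \cite{Hol79}. The use of deviations that the designer cannot attribute follows the duality in \cite{AGV,ACG04}. Measures perturbed by a parity term also appear in the analysis of Groves deficits in \cite{LHB}.

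Nath and Sandholm \cite{NS} prove lower bounds of order $1/N$ in general quasi-linear domains, for deterministic neutral DSIC mechanisms and for a class of randomised ones. Their loss is measured at the worst profile. Theorem~\ref{thcost} bounds the expected loss of all randomised Bayesian mechanisms tailored to the prior, with one rate and four possible valuations per agent.

\subsection*{Recognising connected faces}
Unless $\mathrm P=\mathrm{NP}$, condition (a) of Theorem~\ref{thmain} has no polynomial-time test.

\begin{theorem}[Complexity]
Deciding whether a network with rational data has a connected face is NP-complete. This remains true with coefficients in $\{0,1\}$, capacities in $\{1,5,6\}$ and at most three users per link.
\end{theorem}

\begin{proof}
A certificate is the set $\Lambda$ of links saturated on the face. Linear programming checks that some positive feasible point saturates exactly $\Lambda$. A set $A$ is a separator exactly when $\pi_A$ commutes with the orthogonal projector onto $V(F)$. So it remains to check that the nonzero entries of this projector form a connected graph on $\mN$.

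For hardness, take a 3-SAT formula. Create an agent $0$, an agent for each literal $\lambda$ and an agent for each clause $C$. Impose $x_0+x_\lambda+x_{\neg\lambda}\le6$ for each variable, $x_C\le1$ for each clause, and $x_C+x_\lambda\le5$ whenever $\lambda\in C$.

Suppose there is a connected face. By Lemma~\ref{lemsat}, at some feasible point every clause agent shares a saturated link with a literal. That literal has rate at least $4$. Opposite literals cannot both have such a rate, so the formula is satisfiable.

Conversely, take a satisfying assignment. Give rate $\frac92$ to true literals, $1$ to false literals and $\frac12$ to all other agents. This point lies in the relative interior of a face $F$ whose direction space is given by
\[
y_0+y_\lambda+y_{\neg\lambda}=0\ \text{ for each variable},\qquad y_C+y_\lambda=0\ \text{ for each true }\lambda\in C.
\]
Let $u_0$ equal $1$ at agent $0$, $-1$ at all false literals, and $0$ elsewhere. Consider the incidence graph of true literals and clauses. For each component $\Gamma$, let $u_\Gamma$ equal $1$ at its literals, $-1$ at their negations and at its clauses, and $0$ elsewhere.

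These vectors form a basis of $V(F)$. A vector of $V(F)$ supported inside the support of one of them is a multiple of it. So no separator splits any of these supports. The supports cover all agents, and each meets the support of $u_0$. Hence $F$ is connected.
\end{proof}

\subsection*{Beyond unicast service}
Let agent $i$ now receive a vector $x_i\in[0,M]^{m_i}$, and let $X$ be any nonempty polytope in the product of these boxes. This allows several flows per agent, multicast constraints and public goods. Define separators as before, with $\pi_A$ keeping all coordinates of the agents in $A$.

\begin{theorem}[General Polytopes]
Theorem~\ref{thmain} holds in this setting if each agent's valuation may be any continuous strictly concave function on its box.
\end{theorem}

\begin{proof}
Only the proof of Lemma~\ref{leminter} uses the unicast structure. Its initial approximation is no longer needed. In Step~1, take any $q$ whose set of maximisers on $X$ is $F$. The functions used in Step~3 are strictly concave, so they remain admissible after linear terms are added.

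In Step~2, let $D$ be block diagonal with symmetric positive definite blocks $D_k$, and let $H_{jk}$ denote the blocks of $H$. The derivative of $H_{1j}$ with respect to $D_k$, in a symmetric direction $S$, is $-H_{1k}SH_{kj}$. It vanishes for all $S$ only if $H_{1k}=0$ or $H_{kj}=0$. So the same argument gives a $D$ for which all blocks $H_{j1}$ are nonzero. Choose a vector $a$ with $h_j:=H_{j1}a\ne0$ for all $j$.

In Step~3, take $u_i=\theta_i\cdot y_i-\frac12y_i^\top D_iy_i$, and subtract $\frac12(a\cdot y_1)_+^2$ from $u_1$. The value falls by $(h\cdot\theta)_+^2/(2+2a^\top H_{11}a)$. Choose small $\theta_i^\pm$ with $h_i\cdot\theta_i^+=\sigma$ and $h_i\cdot\theta_i^-=-N\sigma$. The same contradiction follows.
\end{proof}

\subsection*{Scope of the results}
The negative results use no participation constraint, so they remain true when one is added. The mechanism of Section~\ref{secmech} asks for entire valuation functions. We do not claim that it is individually rational, or that its untruthful equilibria are efficient. The network in Theorem~\ref{thcost}(ii) is defined by time sharing among $2^{N-1}$ rate vectors, and we give no polynomial bound on its number of links. We have not determined the worst-case Bayesian loss on a single link.

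\end{document}
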